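# Thresholds for Exact Identification of Random Probabilistic Boolean Networks of Large Indegree

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how many Boolean functions can be assigned to a node of an $n$-node probabilistic Boolean network (PBN) before its behavior ceases to determine its structure. Uniqueness is required among all PBNs whose functions have at most $K$ inputs, with the number of functions, their inputs and their selection probabilities all unknown. We show that if output frequencies are observed and $K$ and $n/K$ are large, the threshold is $(n/K)^{(1/2+o(1))K}$ functions per node. Below it, almost every choice of input sets makes the node identifiable for all selection probabilities and all functions from a class containing almost all $K$-input functions. Above it, random functions from this class are almost never identifiable, however the input sets are chosen. If only the sets of possible outputs are observed, the threshold for uniformly random functions and input sets is $(1+o(1))n$, provided that $\log n\ll K\ll n$. For bounded $K$ and selection probabilities bounded below, linear programming recovers the networks of the first result from $O(\log n)$ uniformly random samples.

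**Index Terms**—probabilistic Boolean networks, network inference, identifiability, phase transition, sample complexity

## 1 INTRODUCTION

The Boolean network (BN) is a basic model of gene regulation, in which each gene is updated by a Boolean function of a few genes. Since Kauffman [1], much of its theory has concerned networks with randomly chosen inputs and truth tables. For inference, it is known that $O(\log n)$ random state transitions determine a BN with $n$ nodes and bounded indegree [2].

In a probabilistic Boolean network (PBN) [3], each node has several functions, one of which is drawn at every step. The observer does not see which one was drawn, so different PBNs can behave identically. Cheng et al. [4] asked when the functions can nevertheless be identified exactly. For two functions per node, they proved identifiability of certain AND/OR pairs and canalyzing pairs, and gave counterexamples for other classes. They left open the case of more functions, the use of selection probabilities, and the design of efficient algorithms. Melkman et al. [5] treated certain classes of threshold functions with unit coefficients, allowing any number of functions with the same number of inputs. Akutsu and Melkman [6] used output frequencies. They showed, under an additional assumption, that identification is possible among PBNs with at most three functions per node, but may be impossible with four or more.

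These results compare a PBN with other members of a class in which the type or the number of functions is restricted. To our knowledge, it has not been known whether the counterexamples are typical, or how many general Boolean functions can be identified at one node. In this paper, we answer both questions for large indegree $K$. We compare a PBN with *all* PBNs whose functions have at most $K$ inputs. Writing $m$ for the number of functions at a node, we obtain the following results.

- With frequencies, and for large $K$ and $n/K$, the threshold is $m=(n/K)^{(1/2+o(1))K}$ (Theorems 1 and 2). Here $K$ may be a large constant. The positive side holds for random input sets and a class containing almost all functions. The negative side holds for all input sets and random functions from this class. With equal selection probabilities, the truth tables then cannot even be guessed much better than by chance.
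- For arbitrary input sets and uniformly random functions, an explicit bound on the overlap of the input sets guarantees identifiability with high probability (Theorem 3). For pairs, the setting of [4], the threshold is $\log K+O(1)$ unshared inputs per function.
- Without frequencies, the threshold for uniformly random input sets and functions is $m=(1+o(1))n$ when $\log n\ll K\ll n$ (Theorem 4).
- If all selection probabilities are at least $c$, the PBNs of Theorems 1 and 3 are recovered from $O(8^Kc^{-4}K\log n)$ uniformly random samples, in time polynomial in $n^K$ and $1/c$ (Theorem 5).

Our positive results for frequencies use dual certificates, a method familiar from compressed sensing [7]. The closest analogue we know is the unique decomposition of a matrix into rank-one sign matrices, studied by Kueng and Tropp [8] and by Luh [9]. In our problem, the components are arbitrary truth tables on unknown, overlapping sets of variables. We also use two other ideas: that a suitable Fourier truncation preserves the signs of a random Boolean function, from O'Donnell and Servedio [10], and an anti-concentration lemma of Fox, Kwan and Sauermann [11].

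## 2 PROBABILISTIC BOOLEAN NETWORK

A PBN has nodes $x_1,\dots,x_n$. We write $1$ for true and $-1$ for false, so a global state is a vector $x\in\{-1,1\}^n$. The *degree* of a Boolean function is the number of variables on which it depends. A $K$*-set* is a set of $K$ variables. We put $\nu=n/K$, and $\log$ has base 2.

Nodes select their functions independently, so we focus on one output node $y$. It has functions $f_1,\dots,f_m$ and positive selection probabilities $c_1,\dots,c_m$. Each $f_j$ is given by a truth table with $2^K$ entries on a $K$-set $S_j$. We call $(S_1,\dots,S_m)$ the *wiring*. In a *random wiring*, the $S_j$ are independent and uniformly distributed. Equal functions are merged, so that a node is a probability distribution on functions of degree at most $K$.

The transition probabilities of $y$ are equivalent to its *mean function*
$$p(x)=\sum_{j=1}^m c_jf_j(x).$$
For example, let $f_1=x_1\wedge x_2$ and $f_2=x_2\vee x_3$ have probabilities $0.7$ and $0.3$. From the state $x=(-1,1,-1)$, the output is $1$ with probability $0.3$, and $p(x)=-0.4$.

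Inner products and norms of real functions are taken under the uniform distribution on states. Every real function has a Fourier expansion $u=\sum_U\hat u(U)\chi_U$, where $\chi_U$ is the product of the variables in $U$. Let
$$E_Au=\sum_{U\subseteq A}\hat u(U)\chi_U,$$
which is the average of $u$ over the variables outside $A$. The operator $E_A$ does not increase the $1$-, $2$- or $\infty$-norm, and $E_AE_B=E_{A\cap B}$. If $g$ depends only on $A$, then $\langle u,g\rangle=\langle E_Au,g\rangle$.

We use two estimates repeatedly. Let $\xi$ be a random real function on a $K$-set, whose entries are independent, have mean zero, and have absolute value at most $b$. Let $\Pi$ keep the Fourier terms of a fixed family of at most $\sigma2^K$ subsets. By Parseval's identity, $(\Pi\xi)(x)$ is a linear combination of the entries whose squared coefficients sum to at most $\sigma$. Hoeffding's inequality [12] gives
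$$\Pr\big(|(\Pi\xi)(x)|>t\big)\le2\exp\big(-t^2/(2\sigma b^2)\big).\tag{1}$$
For a fixed $K$-set $T$ and a uniformly random $K$-set $S$, a union bound over the subsets of $T$ of size $\lceil s\rceil$ gives
$$\Pr(|S\cap T|\ge s)\le2^K\nu^{-s}.\tag{2}$$

## 3 TWO MODELS

In the *frequency model* (FM), a node is *identifiable* if no other distribution on Boolean functions of degree at most $K$ has the same mean function.

The *full information model* (FIM) of [4] records which outputs occur, but not how often. For a set $F$ of functions, let $F(x)=\{f(x):f\in F\}$. A node with function set $F$ is identifiable under FIM if no other set $G$ of functions of degree at most $K$ satisfies $G(x)=F(x)$ for all $x$. This extends the criterion in [4, Proposition 3] to any number of functions.

A PBN is identifiable if all its nodes are. We do not consider the partial information model of [4]. It needs a restricted class of functions, because $(x_1,\overline{x_1})$ is consistent with every sample.

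**Proposition 1.** *Suppose that a node is identifiable under FM. Then so is every node using a nonempty subset of its functions, with any selection probabilities. Moreover, two of its functions on the same $K$-set differ in at most one entry.*

*Proof.* Let $\pi$ be the given distribution and let $\mu$ be supported on some of its functions. If $\mu'$ has the same mean as $\mu$, then $\pi+t(\mu'-\mu)$ is a distribution with the same mean as $\pi$ for small $t>0$. Hence $\mu'=\mu$.

If two functions on the same $K$-set differ in two entries, exchanging their values in one of these entries gives a different pair with the same sum. This contradicts the first statement. ∎

Even one shared input can prevent identification. Let $u$ and $v$ have degree $K-1\ge1$ and disjoint inputs other than $x_1$. The following pairs are indistinguishable when selected with equal probabilities.

| Pair | Outputs if $x_1=1$ | Outputs if $x_1=-1$ |
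|---|---|---|
| $(x_1\wedge u,\ \overline{x_1}\vee v)$ | $u,\ v$ | $-1,\ 1$ |
| $(x_1\wedge v,\ \overline{x_1}\vee u)$ | $v,\ u$ | $-1,\ 1$ |

The second pair uses different input sets from the first. A proof of identifiability must therefore exclude functions on every $K$-set, including those not in the wiring.

We call $U\subseteq S_j$ *private for* $j$ if $U\not\subseteq S_k$ for all $k\ne j$. A *certificate* is a tuple of real functions $\varphi_1,\dots,\varphi_m$, with sum $\varphi$, such that:

- **(C1)** $\hat\varphi_j(U)=0$ unless $U$ is private for $j$.
- **(C2)** $\langle\varphi_j,f_j\rangle=1$, and $\varphi_j(x)f_j(x)\ge1/4$ for all $x$.
- **(C3)** $\|E_T\varphi\|_1\le1-2^{-K}$ for every $K$-set $T$ not in the wiring.

These conditions imply $\|\varphi_j\|_1=1$. For $k\ne j$, they imply $E_{S_k}\varphi_j=0$ and hence $\langle\varphi_j,f_k\rangle=0$.

**Proposition 2.** *If a node has a certificate, then $\langle\varphi,f_j\rangle=1$ for all $j$, and $\langle\varphi,g\rangle\le1-2^{-K-1}$ for every other Boolean function $g$ of degree at most $K$. Such a node is identifiable under FM.*

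*Proof.* The equality follows from the remarks above. Let $T$ be a $K$-set containing the inputs of $g$. If $T$ is not in the wiring, the inequality follows from (C3). If $T=S_j$, then $\langle\varphi,g\rangle=\langle\varphi_j,g\rangle$, and each entry in which $g$ differs from $f_j$ lowers this value by at least $2\cdot\frac14\cdot2^{-K}$.

Now let a distribution $(d_g)$ have mean $p$. Since $\langle\varphi,p\rangle=1$, it is supported on $f_1,\dots,f_m$. Taking the inner product with $\varphi_j$ gives $d_{f_j}=c_j$. ∎

## 4 FREQUENCY MODEL

The idea behind the threshold is as follows. Almost all the Fourier weight of a typical function lies on sets of about $K/2$ variables. Such a set is contained in another random input set with probability roughly $\nu^{-K/2}$. When $m$ is well below $\nu^{K/2}$, most coefficients of each $f_j$ therefore appear in $p$ without interference. When $m$ is well above it, too many coefficients are added together.

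Throughout this section, we assume
$$0<\varepsilon\le\tfrac12,\qquad K\ge C_0\varepsilon^{-3},\qquad \nu\ge2^{4/\varepsilon},\tag{3}$$
where $C_0$ is a sufficiently large absolute constant. Put $\eta=e^{-\varepsilon^2K/32}$ and $L=\lceil12/\varepsilon\rceil$. Since $\varepsilon^2K\ge\max(C_0/\varepsilon,\,C_0^{2/3}K^{1/3})$, we can choose $C_0$ so that
$$\eta\le\frac1{100KL2^L},\qquad \varepsilon K\ge8.\tag{4}$$
We also have $2^{-K}\le2^{-\varepsilon K/2}\le\eta^{16}$ and $2^K\le\nu^{\varepsilon K/4}$. By Hoeffding's inequality, at most a fraction $\eta^{16}$ of the subsets of a $K$-set have size below $(1-\varepsilon)K/2$. The same bound holds for size above $(1+\varepsilon)K/2$.

We call a Boolean function $f$ on a $K$-set $S$ *generic* if there is a real function $\psi$ on $S$ such that:

- **(G1)** $\hat\psi(U)=0$ whenever $|U|<(1-\varepsilon)K/2$.
- **(G2)** $\langle\psi,f\rangle=1$, and $\psi(x)f(x)\ge1/3$ for all $x$.
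- **(G3)** $\|E_A\psi\|_1\le1-\eta/3$ for every $A\subsetneq S$.
- **(G4)** $\|E_A\psi\|_\infty\le\eta^2$ for every $A\subseteq S$ with $|A|\le(1-\varepsilon/2)K$.

This class depends only on $K$ and $\varepsilon$. It is closed under renaming inputs and negating the output. By (G2) and (G3), its members have degree exactly $K$.

**Theorem 1.** *Assume (3).*

*(a) If the entries of a truth table are independent and each equals $1$ with a probability in $[\eta,1-\eta]$, then the function is generic with probability at least $1-\exp(-\eta^{-8})$.*

*(b) If $m\le(n/K)^{(1/2-\varepsilon)K}$, then a random wiring has the following property with probability at least $1-n^{-2}$. Every choice of generic functions on it has a certificate, and so is identifiable under FM for all selection probabilities.*

By (a), all but a doubly exponentially small fraction of the $K$-input functions are generic. Part (a) also applies to strongly biased random functions, and to any fixed function whose entries are flipped independently with probability $\eta$.

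*Proof of (a).* Let $q_z=\Pr(f(z)=1)$. Define $\xi(z)=1/(2q_z)$ if $f(z)=1$, and $\xi(z)=-1/(2(1-q_z))$ otherwise. The entries of $\xi$ are independent and have the signs of $f$. They satisfy
$$\mathbb E\,\xi(z)=0,\qquad\mathbb E|\xi(z)|=1,\qquad\tfrac12\le|\xi(z)|\le\tfrac1{2\eta}.$$
Write $\xi=\xi'+\xi''$, where $\xi'$ consists of the Fourier terms with $|U|<(1-\varepsilon)K/2$. Put $t=\eta^3$ and consider the following inequalities.

1. $|\xi'(x)|\le t$, for each $x$.
2. $|E_A\xi''(x)|\le t$, for each $x$ and each $A\subseteq S$ with $|A|\le(1-\varepsilon/2)K$.
3. $|\langle\xi,f\rangle-1|\le t$.
4. $\|E_A\xi\|_1\le1-\eta/2+t$, for each $A\subseteq S$ with $|A|=K-1$.

Each instance of items 1 and 2 fails with probability at most $2\exp(-2\eta^{-8})$, by (1) with $\sigma=\eta^{16}$ and $b=1/(2\eta)$.

In item 3, $\langle\xi,f\rangle$ is the average of the $2^K$ independent variables $|\xi(z)|$, each of mean $1$. In item 4, $\|E_A\xi\|_1$ is the average of $2^{K-1}$ independent variables $|\xi(z)+\xi(z')|/2$, where $z$ and $z'$ differ only outside $A$. With probability at least $\eta$, the two signs differ, and then $|\xi(z)+\xi(z')|\le|\xi(z)|+|\xi(z')|-1$. Each of these variables therefore has mean at most $1-\eta/2$. All the averaged variables lie in $[0,1/(2\eta)]$. By Hoeffding's inequality, each instance of items 3 and 4 fails with probability at most $2\exp(-2^{K+2}\eta^8)\le2\exp(-2\eta^{-8})$.

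There are at most $2\cdot4^K$ instances in total. By (4), all hold with probability at least $1-\exp(-\eta^{-8})$. In that event, $a=\langle\xi'',f\rangle$ lies in $[1-2t,1+2t]$, and we take $\psi=\xi''/a$. Condition (G1) holds by construction. Conditions (G2), (G3) and (G4) follow, respectively, from
$$\frac{1/2-t}{1+2t}\ge\frac13,\qquad\frac{1-\eta/2+2t}{1-2t}\le1-\frac\eta3,\qquad\frac t{1-2t}\le\eta^2.$$
For (G3), it suffices to consider $|A|=K-1$ because further averaging does not increase the norm. ∎

*Proof of (b).* We first show that a random wiring is likely to have two properties.

- **(W1)** $|S_j\cap S_k|<(1-\varepsilon)K$ for all $j\ne k$.
- **(W2)** For every $K$-set $T$, fewer than $L$ indices $j$ satisfy $|T\cap S_j|\ge(1-\varepsilon)K/2$.

By (2), (W1) fails with probability at most $m^22^K\nu^{-(1-\varepsilon)K}\le\nu^{-3\varepsilon K/4}$. There are at most $(e\nu)^K\le\nu^{2K}$ sets $T$, so (W2) fails with probability at most
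$$\nu^{2K}\big(m2^K\nu^{-(1-\varepsilon)K/2}\big)^L\le\nu^{2K-\varepsilon KL/4}\le\nu^{-K}.$$
The sum is at most $\nu^{-\varepsilon K/2}\le\nu^{-2}2^{-K}\le n^{-2}$.

Now fix a wiring satisfying (W1) and (W2). Take any generic functions $f_j$, with associated functions $\psi_j$. Let $N_j$ be the set of $k\ne j$ with $|S_j\cap S_k|\ge(1-\varepsilon)K/2$. By (W2), $|N_j|<L$. Define
$$\theta_j=\prod_{k\in N_j}(\mathrm{Id}-E_{S_k})\,\psi_j.$$
This deletes all Fourier terms contained in some $S_k$ with $k\in N_j$. For the other $k\ne j$, such terms are already absent by (G1). Thus $\theta_j$ involves only sets private for $j$.

Expanding the product, $\theta_j-\psi_j$ is a signed sum of fewer than $2^L$ functions $E_A\psi_j$, each with $|A|<(1-\varepsilon)K$ by (W1). By (G4),
$$\|\theta_j-\psi_j\|_\infty\le\delta,\qquad\text{where }\delta=2^L\eta^2.$$
Note that $L\delta\le\eta/100$ by (4). The number $\langle\theta_j,f_j\rangle$ lies in $[1-\delta,1+\delta]$. Hence $\varphi_j=\theta_j/\langle\theta_j,f_j\rangle$ satisfies (C1) and (C2).

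Let $T$ be a $K$-set not in the wiring. By (G1) and (W2), fewer than $L$ of the functions $E_T\theta_j$ are nonzero. By (W1), at most one index satisfies $|T\cap S_j|>(1-\varepsilon/2)K$. We apply (G3) to that index, if it exists, and (G4) to the others. This gives
$$\|E_T\varphi\|_1\le\frac{1-\eta/3+L(\eta^2+\delta)}{1-\delta}\le1-\frac\eta4\le1-2^{-K},$$
which is (C3). ∎

A union bound over the nodes extends the theorem to entire networks.

**Corollary 1.** *Assume (3) and $K\ge8\varepsilon^{-2}\ln\ln n$. Let every node have a random wiring with at most $(n/K)^{(1/2-\varepsilon)K}$ functions, each drawn as in Theorem 1(a). With probability at least $1-2/n$, the PBN is identifiable under FM for all selection probabilities.*

*Proof.* We have $\eta^{-4}\ge\ln n$ and $\eta^{-4}\ge100K$. Each of the at most $n^{K+1}$ functions is therefore generic except with probability $n^{-100K}$. Apply Theorem 1(b) to each node. ∎

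Next, we show that the exponent $1/2$ cannot be improved. For random wirings, repeated input sets already cause a problem. One might hope to do better by choosing distinct sets, of which at least $\nu^K$ are available. The following counting argument shows that no wiring helps.

**Theorem 2.** *Assume (3), and fix any wiring with $m\ge(n/K)^{(1/2+\varepsilon)K}$. Let $\mathcal C$ be any class of truth tables of degree $K$ with $\log|\mathcal C|\ge\eta2^K$. Draw $f_1,\dots,f_m$ independently and uniformly from $\mathcal C$.*

*(a) The node is identifiable under FM with probability at most $2^{-m}$, whatever the selection probabilities.*

*(b) Let $\mathcal C$ be the class of generic functions and let $c_j=1/m$. Every estimator that is given the wiring and the exact mean function errs, in expectation, on at least a fraction $1/2-\eta$ of the $m2^K$ truth table entries.*

*Proof.* We first claim that, on any wiring with $M\ge\frac12\nu^{(1/2+\varepsilon)K}$ sets, the sum $f_1+\dots+f_M$ has at most $2^{\eta^2M2^K}$ possible values.

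Let $D_U$ be the number of $j$ with $U\subseteq S_j$, and let $\sigma M2^K$ be the number of sets $U$ with $D_U>0$. Put $d=(1+\varepsilon)K/2$. At most $\eta^{16}M2^K$ of these sets have size above $d$. The number with size at most $d$ is at most
$$(en/d)^d\le(2e)^{3K/4}\nu^d\le4^K\cdot2M\nu^{-\varepsilon K/2}\le2M.$$
Hence $\sigma\le3\eta^{16}$.

The Fourier coefficient of the sum at $U$, multiplied by $2^K$, is a sum of $2^KD_U$ signs. It has at most $1+2^KD_U$ possible values. Since $\sum_UD_U=M2^K$, concavity gives
$$\sum_U\log(1+2^KD_U)\le M2^K\sigma\log(1+2^K/\sigma)\le M2^K\cdot3\eta^{16}(2K+1)\le\eta^2M2^K.$$
Here we used that $\sigma\log(1+2^K/\sigma)$ increases with $\sigma$. This proves the claim.

For (a), we consider two cases and use Proposition 1 in both.

**Case 1:** the wiring contains $M\ge m/2$ distinct sets.

Keep one function on each of them. Since a function of degree $K$ determines its input set, different tuples in $\mathcal C^M$ give different sets of functions. An identifiable tuple cannot share its sum with another tuple. The probability of identifiability is therefore at most $2^{(\eta^2-\eta)M2^K}\le2^{-m}$.

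**Case 2:** the wiring contains fewer than $m/2$ distinct sets.

There are at least $m/4$ disjoint pairs of indices with equal sets. Each pair must differ in at most one entry. These events are independent, and each has probability at most $(2^K+1)/|\mathcal C|\le1/16$. The bound $2^{-m}$ follows.

For (b), Theorem 1(a) gives $\log|\mathcal C|\ge2^K-1$. By the claim, the conditional entropy of the truth tables given $p$ is at least $(1-2\eta^2)m2^K$. Let $\beta$ be the expected fraction of errors and let $H$ be the binary entropy function. By Fano's inequality for each entry and concavity, the same conditional entropy is at most $H(\beta)m2^K$. Since $1-H(\beta)\ge2(1/2-\beta)^2$, we obtain $\beta\ge1/2-\eta$. ∎

For a large fixed $K$, we may take $\varepsilon=(C_0/K)^{1/3}$. The two theorems then place the threshold at $n^{K/2\pm O(K^{2/3})}$ as $n\to\infty$.

## 5 FREQUENCY MODEL WITH ARBITRARY WIRING

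The functions of one gene may share most of their inputs, and the constant $C_0$ above is large. For uniformly random truth tables, we now give a bound that applies to every wiring and has explicit constants. Define the *overlap* $\rho$ of a wiring as the maximum, over $j$, of the fraction of subsets of $S_j$ that are not private for $j$.

The difficulty is (C3), because a $K$-set $T$ may now have large intersections with very many $S_j$. However, at most half of the subsets of $T$ can be private. This follows from a special case of [11, Lemma 3.4], whose proof we include.

**Lemma 1.** *Let $A_1,\dots,A_m$ be subsets of a finite set $T$, and let $X(U)$ be the number of $j$ with $U\subseteq A_j$. If $X(T)\ne1$, then $X(U)=1$ for at most half of the sets $U\subseteq T$.*

*Proof.* We use induction on $|T|$, the empty case being trivial. Suppose that $X(T\setminus\{i\})\ne1$ for some $i$. Apply the induction hypothesis on $T\setminus\{i\}$ twice. Using all the sets $A_j\setminus\{i\}$ handles the $U$ that omit $i$. Using only those with $i\in A_j$ handles the $U$ that contain $i$.

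Otherwise, $X(T)=0$ and every $T\setminus\{i\}$ is one of the $A_j$. Then $X(U)=1$ only for these $|T|\le2^{|T|-1}$ sets. ∎

**Theorem 3.** *Fix any wiring with $m\ge2$ and overlap $\rho$, and draw the truth tables independently and uniformly. The node has a certificate, and so is identifiable under FM for all selection probabilities, except with probability at most*
$$m2^{K+1}e^{-1/(18\rho)}+(em)^Ke^{-2^K/43}.$$

*Proof.* We may assume $K\ge6$, since otherwise the bound exceeds $1$. Let $\theta_j$ consist of the Fourier terms of $f_j$ on sets private for $j$. By (1), except with probability $m2^{K+1}e^{-1/(18\rho)}$, we have $\|f_j-\theta_j\|_\infty\le1/3$ for all $j$. In that event,
$$\theta_jf_j\ge\tfrac23,\qquad a_j:=\langle\theta_j,f_j\rangle=1-\|f_j-\theta_j\|_2^2\in[\tfrac89,1].$$
Thus $\varphi_j=\theta_j/a_j$ satisfies (C1) and (C2).

Let $T$ be a $K$-set not in the wiring. Let $W_T$ be the sum of $\hat f_j(U)^2$ over all pairs $(j,U)$ such that $U\subseteq T$ is private for $j$. By Lemma 1 with $A_j=S_j\cap T$, the number $s$ of these pairs is at most $2^{K-1}$.

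Let $z\in\{-1,1\}^{m2^K}$ list all truth table entries. Then $2^KW_T=\sum_{i=1}^s(v_i\cdot z)^2$ for orthonormal vectors $v_1,\dots,v_s$. With independent standard Gaussian variables $\gamma_i$, the inequality $\cosh u\le e^{u^2/2}$ gives
$$\mathbb E\,e^{2^KW_T/6}=\mathbb E\exp\Big(\frac1{\sqrt3}\sum_i\gamma_i\,v_i\cdot z\Big)\le\mathbb E\exp\Big(\frac16\sum_i\gamma_i^2\Big)=(3/2)^{s/2}.$$
By Markov's inequality,
$$\Pr(W_T>3/4)\le\exp\Big(2^K\big(\tfrac14\ln\tfrac32-\tfrac18\big)\Big)\le e^{-2^K/43}.$$

The variable $W_T$ depends only on $T\cap\bigcup_jS_j$, which has at most $(em)^K$ possible values. Hence, outside the stated failure probability, we also have $W_T\le3/4$ for every such $T$. Since no set is private for two indices, Parseval's identity gives
$$\|E_T\varphi\|_1^2\le\|E_T\varphi\|_2^2\le\frac{81}{64}\cdot\frac34<(1-2^{-K})^2.$$
This is (C3). ∎

For example, take 100 random functions of 16 inputs each, any two sharing at most two inputs. Then $\rho\le137/2^{16}$, and the node is identifiable with probability greater than $0.9999$.

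Theorem 3 asks for $\rho$ of order at most $1/(K+\log m)$. For pairs, this is best possible up to a constant factor.

**Corollary 2.** *Let $f_1,f_2$ be independent and uniformly random, let $r=|S_1\setminus S_2|$, and let $K\to\infty$. The probability of identifiability under FM tends to $1$ if $r\ge\log K+4$, and to $0$ if $r\le\log K-2$. The same holds under FIM within the class of all pairs of functions of degree at most $K$.*

*Proof.* We have $\rho=2^{-r}$. The first statement follows from Theorem 3 because $16/18>\ln2$.

Let $r\le\log K-2$. Count the assignments to $S_1\cap S_2$ under which $f_1$ is constantly $1$ and $f_2$ is constantly $-1$. This count is binomial with mean $2^{K-r}2^{-2^{r+1}}\ge2^{K/2}/K$, so it is at least two with probability tending to $1$. Exchanging the outputs under one such assignment gives a different pair with the same sum.

Finally, the sum of a pair and its sets of possible outputs determine each other. This gives the statement for FIM. ∎

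## 6 FULL INFORMATION MODEL

Under FIM, all information comes from the states on which the functions agree. Each additional random function halves the expected number of these states, which suggests a threshold at $m=n$. We show that just below this point, enough of them remain to determine every function.

We use Janson's inequality [13, Theorem 2.18(ii)] in the following form. Let each of finitely many events say that a specified nonempty set of independent random bits all take the value $b$. Let $\mu$ be the sum of their probabilities. Let $\overline\Delta$ be the sum of the joint probabilities over ordered pairs of events that share a bit, including the diagonal. Then the probability that none occurs is at most $\exp(-\mu^2/\overline\Delta)$.

**Theorem 4.** *Let $0<\varepsilon<1$ and $n\ge2$.*

*(a) Let $m\ge(1+\varepsilon)n$. On any wiring, let the $f_j$ be independent, each with the same distribution as its negation. The node is identifiable under FIM with probability at most $2^{1-\varepsilon n}$.*

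*(b) There is a constant $C=C(\varepsilon)$ with the following property. If $C\log n\le K\le n/C$ and $m\le(1-\varepsilon)n$, then a node with a random wiring and independent uniform truth tables is identifiable under FIM with probability at least $1-n^{-2}$.*

*Proof.* (a) The expected number of states on which all functions agree is $2^{n+1-m}$. If there is none, the node has the same possible outputs as both $\{x_1,\overline{x_1}\}$ and $\{x_2,\overline{x_2}\}$.

(b) Choose $\tau\in(0,1/2)$ with $H(\tau)\le\varepsilon/2$, and put $s_0=\lceil8/\tau\rceil$. All estimates below hold when $C$ is large enough. For a set $I$ of indices, write $S_I=\bigcup_{j\in I}S_j$. We establish four properties.

**(P1)** $|S_j\cap S_k|<K/3$ for $j\ne k$. By (2), this fails with probability at most $n^22^{-K}$.

**(P2)** Every $f_j$ has degree $K$. This fails with probability at most $nK2^{-2^{K-1}}$.

**(P3)** $\Sigma:=\sum_{|I|>s_0}2^{-|S_I|}\le2^{-3K}$.

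To prove (P3), let $Z$ be a uniformly random set of variables and put $q=|Z|/n$. Then $2^{-|S_I|}=\Pr_Z(S_I\subseteq Z)$, and a random $K$-set lies in $Z$ with probability at most $q^K$. Hence
$$\mathbb E\,\Sigma\le\mathbb E\sum_{s>s_0}\binom msq^{Ks}.$$
If $q\le1-\tau$, then $mq^K\le2^{-\tau K/2}\le1/2$, and the inner sum is at most $2^{-\tau Ks_0/2}\le2^{-4K}$. The event $q>1-\tau$ contributes at most $2^m2^{(H(\tau)-1)n}\le2^{-\varepsilon n/2}\le2^{-4K}$. By Markov's inequality, (P3) fails with probability at most $2^{1-K}$.

**(P4)** Let $B$ be any set of at most $2K$ variables, and let $J=\{j:|S_j\cap B|\le2K/3\}$. For each $b\in\{-1,1\}$, every assignment to $B$ extends to a state $x$ with $f_j(x)=b$ for all $j\in J$.

To prove (P4), fix a wiring satisfying (P3). Fix $B$, its assignment and $b$, and assume $J\ne\emptyset$. We apply Janson's inequality to the events that a given extension works. Each has probability $2^{-|J|}$.

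Two independent uniform extensions agree on a uniformly random subset $Z$ of the variables outside $B$. They use the same entry of $f_j$ exactly when $S_j\setminus B\subseteq Z$. Let $Y$ count these $j\in J$. Their joint probability of working is $2^{-2|J|+Y}$, so
$$\frac{\overline\Delta}{\mu^2}=\mathbb E\big[2^Y\mathbf 1_{Y\ge1}\big]\le2\,\mathbb E[2^Y-1]=2\sum_{\emptyset\ne I\subseteq J}2^{-|S_I\setminus B|}.$$
For $|I|\le s_0$, we use $|S_I\setminus B|\ge K/3$. For larger $I$, we use $|S_I\setminus B|\ge|S_I|-2K$. This yields
$$\overline\Delta/\mu^2\le2\big((n+1)^{s_0}2^{-K/3}+2^{2K}\Sigma\big)\le2^{-K/4}.$$
By a union bound, (P4) fails with probability at most $2(2n+1)^{2K}\exp(-2^{K/4})$.

Thus (P1)–(P4) all hold with probability at least $1-n^{-2}$. Assume that they do. Let $F=\{f_1,\dots,f_m\}$, and let $G$ have the same possible outputs as $F$. Take $g\in G$ and a $K$-set $T$ containing its inputs. Whenever all the $f_j$ agree, $g$ must agree with them. We consider three cases.

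**Case 1:** $T=S_j$ for some $j$.

By (P1) and (P4) with $B=T$, each assignment to $T$ extends to a state on which all functions agree with $f_j$. Hence $g=f_j$.

**Case 2:** $|T\cap S_j|\le2K/3$ for all $j$.

By (P4), the same assignment to $T$ extends to a state where all outputs are $1$ and to one where all are $-1$. This is a contradiction.

**Case 3:** $|T\cap S_j|>2K/3$ and $T\ne S_j$ for some $j$.

Put $B=T\cup S_j$. By (P1), each $k\ne j$ satisfies $|S_k\cap B|\le|S_k\cap S_j|+|T\setminus S_j|<2K/3$. By (P2), there are two assignments to $B$ that agree on $T$ and give opposite values of $f_j$. By (P4), each extends to a state on which all functions agree with $f_j$. This is again a contradiction.

Therefore $G\subseteq F$. Finally, for each $j$, (P4) with $B=S_j$ gives a state on which $f_j$ differs from all the other functions. Hence $f_j\in G$, and $G=F$. ∎

Part (a) has no restriction on $K$ and applies to uniformly chosen generic functions. For a large constant $K$, discarding frequencies thus reduces the number of identifiable functions from $n^{K/2-O(K^{2/3})}$ to at most $(1+o(1))n$.

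## 7 SAMPLE COMPLEXITY

We now return to FM and show that a certificate also gives exact identification from finitely many samples. As in [4], samples are independent, and each consists of a uniformly random global state and its successor. The algorithm does not know the wiring, the number of functions or the certificate.

**Theorem 5.** *Suppose that every node has a certificate and every selection probability is at least $c$. For any $\alpha>0$, an algorithm given $K$, $c$ and*
$$N=O\big(8^Kc^{-4}(K+\alpha)\log n\big)$$
*samples outputs the exact function set of every node with probability at least $1-n^{-\alpha}$. Its running time is polynomial in $n^K$ and $N$.*

*Proof.* Put $\zeta=c^2/2^{K+5}$ and consider a node $y$. For a $K$-set $T$ and an assignment $a$ to $T$, let $\tilde p_T(a)$ be the sample average of $2^Ky\,\mathbf 1[x|_T=a]$. This variable has mean $(E_Tp)(a)$, and both its variance and its absolute value are at most $2^K$. By Bernstein's inequality [12], the error exceeds $\zeta$ with probability at most $2\exp(-N\zeta^2/2^{K+2})$.

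There are at most $n(2n)^K$ estimates over all nodes. For the stated $N$, all have error at most $\zeta$ with probability at least $1-n^{-\alpha}$. Assume this event.

Let $(d_g)$ be any distribution on functions of degree at most $K$ whose mean $p'$ satisfies
$$\|E_Tp'-\tilde p_T\|_\infty\le\zeta\quad\text{for all $K$-sets }T.\tag{5}$$
Since $\varphi_j$ depends only on $S_j$ and $\|\varphi_j\|_1=1$, we have $|\langle\varphi_j,p-p'\rangle|\le2\zeta$. Let $w$ be the total probability of the functions other than $f_1,\dots,f_m$. Proposition 2 and $m\le1/c$ give
$$2^{-K-1}w\le\langle\varphi,p-p'\rangle\le2\zeta/c,$$
so $w\le c/8$. The inner product with $\varphi_j$ then gives $|d_{f_j}-c_j|\le2\zeta+w\le c/4$. Hence the functions with $d_g\ge c/2$ are exactly $f_1,\dots,f_m$.

It remains to find such a distribution. For each $K$-set $T$, introduce a variable $\lambda_T$ and a real function $h_T$ on $T$. Impose
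$$|h_T(a)|\le\lambda_T\ \text{ for all }a,\qquad\sum_T\lambda_T=1,$$
together with (5) for $p'=\sum_Th_T$. This is a linear program of size polynomial in $n^K$, and the true node gives a feasible solution.

Take any feasible solution. If $\lambda_T>0$, then $h_T/\lambda_T$ is the mean of $\operatorname{sign}(h_T/\lambda_T-t)$ for $t$ uniform in $[-1,1]$. This writes it as a mixture of at most $2^K+1$ Boolean functions on $T$. Weighting these mixtures by $\lambda_T$ and merging equal functions gives the required distribution. ∎

## 8 CONCLUSION

We have studied identification of a PBN among all PBNs whose functions have at most $K$ inputs. For large $K$ and $n/K$, almost all nodes with generic functions are identifiable from frequencies up to $(n/K)^{(1/2-o(1))K}$ functions, and no choice of input sets improves the leading exponent. In this range, the ambiguities of the kind found in earlier work are exceptional. Without frequencies, the threshold for uniformly random nodes is $(1+o(1))n$ when $\log n\ll K\ll n$.

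Several questions remain. Our bounds are not informative for very small $K$, and Theorem 1 covers canalyzing functions only after a small random perturbation. The example in Section 3 shows that some restriction of this kind is necessary. We have not determined the exact exponent for fixed $K$, or the FIM threshold for bounded $K$. It would also be useful to replace uniformly random states in Theorem 5 by states observed along a trajectory.
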